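# Convex Surrogates for Heteroskedastic Classification and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binary classification when the label is the sign of a latent response whose location and spread both depend on $p$ covariates with an arbitrary distribution. For probit and logit models with a linear scale, we show that no single convex surrogate is valid, but that a sequence of them converges globally. If the scale varies by a factor $\Lambda$, this yields a polynomial-time linear rule with excess risk of order $(\Lambda p/n)^{1/2}$, up to a logarithm. With unlimited computation the order is $(p/n)^{1/2}$. We prove that the factor $\Lambda$ is the exact price of polynomial time, up to $n^{o(1)}$, unless worst-case lattice problems have efficient quantum algorithms. In semiparametric binary quantile regression with a bounded density ratio, the method attains the minimax rates for classification and for probability estimation, up to logarithms, in polynomial time.

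*Key words and phrases:* Binary quantile regression, computational lower bound, convex surrogate, heteroskedastic probit, maximum score.

## 1 Introduction

A purchase, a default or a diagnosis often records only whether an unobserved response has crossed a threshold, and that response is usually more variable for some subjects than for others. Let $Y\in\{1,-1\}$ be the label, $X$ a $p$-dimensional covariate vector, and $\eta(x)=P(Y=1|X=x)$. The optimal rule is $T^*=\mathrm{sign}(2\eta-1)$. A rule $T$ built from $n$ independent observations is judged by its excess risk

$$\mathcal E(T)=P(Y\ne T(X))-P(Y\ne T^*(X))=E\big[|2\eta(X)-1|\,1\{T(X)\ne T^*(X)\}\big].$$

Xiong, Shao and Wang (2019) studied the homoskedastic model $\eta(X)=g(\beta_0^TX)$. For a known continuous, strictly increasing and symmetric link, they constructed a valid convex surrogate, meaning one whose conditional risk is minimized at the true index. They proposed it as a substitute for a nonconvex likelihood. For an unknown link they used a kernel-weighted equation and lost convexity. Their work raises two questions: how far can convex fitting be pushed, and how much accuracy must be given up for it?

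We answer these questions first for the location-scale model of Koenker and Bassett (1982), observed through its sign:

$$\eta(X)=g\left(\frac{\beta_0^TX}{\gamma_0^TX}\right),\qquad \frac1\Lambda\le\gamma_0^TX\le1. \tag{1}$$

The upper bound is a normalization, and $\Lambda=1$ is the homoskedastic case. We then turn to binary quantile regression, where the latent response has linear conditional quantiles of otherwise unknown form. In both models the optimal rule is linear.

The standard estimators are nonconvex. They include the maximum score estimator (Manski, 1985), its smoothed version (Horowitz, 1992), and their extensions to all quantiles (Kordas, 2006; Volgushev, 2013). Freeman et al. (2015) reported that standard optimizers often fail for heteroskedastic probit likelihoods even under a correct model.

Tractable methods cover less. Those of Kalai and Sastry (2009) and Kakade et al. (2011) require a single index. Liu et al. (2026) justify convex surrogates for maximum score by restricting the distribution of $X$. Chen et al. (2020) and Chandrasekaran et al. (2025) allow varying noise, but they guarantee the error associated with a noise envelope, which can be far above the optimal risk. If only the median is assumed linear, the optimal risk is computationally out of reach (Chen et al., 2020; Diakonikolas et al., 2022). We know of no earlier polynomial-time method for (1) with a polynomial convergence rate under general designs.

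The purpose of this paper is to give such a method and to prove that it is essentially optimal among all efficient methods. Up to factors $n^{o(1)}$, and under a standard lattice assumption, the minimax rates in (1) for $\Lambda p\le n$ are as follows.

| | Excess risk | Squared error for $\eta$ |
|---|---|---|
| Unlimited computation | $(p/n)^{1/2}$ | $p/n$ |
| Polynomial time | $(\Lambda p/n)^{1/2}$ | $\Lambda p/n$ |

Section 2 shows that (1) has no valid convex surrogate and constructs a sequence of surrogates in its place. Section 3 establishes the table. Section 4 treats binary quantile regression. The longer proofs are in the Supplementary Material at the end.

## 2 Convex Surrogates

Let $g$ be the logistic or the standard normal distribution function. Put $u(x)=g^{-1}(\eta(x))$, $m=2g-1$ and $\varphi=-\log g$. The letters $c$ and $C$ denote positive constants that may change from line to line. For both links, $0\le\varphi''\le1$ and

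$$c\min(|a|,1)\le|m(a)|\le|a|,\qquad |a|\,g(-|a|)\le C|m(a)|. \tag{2}$$

The conditional excess $\varphi$-risk of an index $a$ is

$$K(u,a)=g(u)\{\varphi(a)-\varphi(u)\}+g(-u)\{\varphi(-a)-\varphi(-u)\}.$$

This is the Kullback–Leibler divergence between labels with probabilities $g(u)$ and $g(a)$. It is convex in $a$. Pinsker's inequality and Taylor's theorem give

$$\{m(u)-m(a)\}^2/2\le K(u,a)\le(u-a)^2/2. \tag{3}$$

### 2.1 Validity under heteroskedasticity

A convex surrogate for (1) is a pair of convex functions $\varphi_1,\varphi_{-1}$ of $(v,\sigma)=(\beta^Tx,\gamma^Tx)$, one for each label. At the least, the true pair should minimize the conditional risk.

**Theorem 1.** *Let $\Lambda>1$.*

*(i) Let $\varphi_1,\varphi_{-1}$ be finite and convex on $\mathbb R\times(1/\Lambda,1)$. If every point $(v,\sigma)$ minimizes $g(v/\sigma)\varphi_1+\{1-g(v/\sigma)\}\varphi_{-1}$, then both functions are constant.*

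*(ii) Under (1), for every measurable function $a=a(X)$,*

$$\inf_{\beta,\gamma}EK\big(u(X),\,a+\beta^TX-a\gamma^TX\big)\le(1-1/\Lambda)\,EK(u(X),a).$$

To prove (i), fix a ratio $r$. All points of the segment $\{(r\sigma,\sigma):1/\Lambda<\sigma<1\}$ minimize the same positive combination of the two convex functions. Each function is therefore affine on the segment:

$$\varphi_y(r\sigma,\sigma)=A_y(r)+\sigma B_y(r),\qquad g(r)B_1(r)+\{1-g(r)\}B_{-1}(r)=0.$$

The functions $A_y$ and $B_y$ are locally Lipschitz because $\varphi_y$ is. For almost every $r$ we thus have $\partial\varphi_y/\partial v=A_y'(r)/\sigma+B_y'(r)$ on the segment. A convex function that is affine on an open segment has the same subgradients at all points of it. Hence $A_y'=0$ almost everywhere, and $A_y$ is constant.

The minimizing property now says that $g(r)B_1(r')+\{1-g(r)\}B_{-1}(r')\ge0$ for all $r,r'$, with equality at $r=r'$. The left side is affine in $g(r)$, which takes values on both sides of $g(r')$. So $B_1(r')=B_{-1}(r')=0$, which proves (i).

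For (ii), put $\sigma=\gamma_0^Tx$. Then

$$a+\beta_0^Tx-a\gamma_0^Tx=(1-\sigma)a+\sigma u(x). \tag{4}$$

By convexity, the conditional excess risk of this index is at most $(1-\sigma)K(u,a)$, which proves (ii).

The minimization in (ii) is an ordinary probit or logit fit with offset $a$ and covariates $(X,-aX)$. In the population, repeated refitting therefore converges geometrically from any start of finite risk, for every design. The same argument applies to any surrogate that is valid in the homoskedastic model. Replacing a ratio by $\beta^Tx-a\gamma^Tx$ is the device of Dinkelbach (1967) in fractional programming.

### 2.2 A sequential fit and its risk

Refitting on about $\Lambda$ separate subsamples would waste data. We instead update after each observation and average over the parameter. The construction combines Bayesian prediction (Kakade and Ng, 2005; Foster et al., 2018) with the fixed-point forecasts of Foster and Vohra (1998) and Vovk, Takemura and Shafer (2005). Fitting separately on the level sets of a forecast also appears in Globus-Harris et al. (2023).

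Suppose that $\|X\|_\infty\le M$, where $M\ge1$. Let $n\ge3$ and $\ell=\log(npM)$. Divide an interval $[-H,H]$ into consecutive closed cells $I_1,\dots,I_J$ with weights $0<\omega_j\le1$. Fix an integer $s\ge1$, and define

$$f_\theta(x,a)=\sum_{l=0}^{s-1}a^l\,\theta_{(l)}^Tx,\qquad \theta=(\theta_{(0)},\dots,\theta_{(s-1)})\in[-2M,2M]^{ps}.$$

Observation $t$ receives a working index $a_t$ and a cell $j_t$ before its label is read. Let $\pi_{t,j}$ be the distribution on the cube with density proportional to

$$\exp\Big[-\sum_{i<t,\ j_i=j}\varphi\big(Y_i\{a_i+f_\theta(X_i,a_i)\}\big)\Big].$$

The sum is a convex surrogate risk, so $\pi_{t,j}$ is log-concave. Put

$$D_{t,j}(x,a)=\omega_j\Big\{\int g(a+f_\theta(x,a))\,\pi_{t,j}(d\theta)-g(a)\Big\}.$$

Given $x$, the rule at step $t$ selects $a\in[-H,H]$ and a distribution on the one or two cells containing $a$. They are chosen so that the resulting average $\bar D$ of $D_{t,j}(x,a)$ satisfies

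$$|\bar D|\le n^{-2},\quad\text{or}\quad a=H\text{ and }\bar D>0,\quad\text{or}\quad a=-H\text{ and }\bar D<0. \tag{5}$$

It then draws $j$ from that distribution. Applying this rule to $X_t$ gives $(a_t,j_t)$.

The output $(\hat a(\cdot),\hat j(\cdot))$ is the rule of a uniformly chosen step, with its random bits fixed. We set $\hat\eta=g(\hat a)$. Expectations below are over the sample, the random bits and a new $X$.

**Lemma 1.** *Assume that $g(-H)\ge1/n$ and that $g(|u(X)|)\le g(H)+1/n$ almost surely. Suppose that for each $j$ there is a $\theta_j\in[-M,M]^{ps}$ such that, for almost every $x$ and all $a\in I_j$,*

$$f_{\theta_j}(x,a)=\sigma_j(x,a)\{u(x)-a+e_j(x,a)\},\qquad 0\le\sigma_j\le1,\quad|e_j|\le\Delta_j. \tag{6}$$

*Then the procedure has a randomized implementation, with time polynomial in $n,p,J$ and $\log M$, for which*

$$E\big[\omega_{\hat j}\,\sigma_{\hat j}(X,\hat a)\,K(u(X),\hat a)\big]\le C\frac{p\ell}{n}\Big(1+\sum_j\omega_j\Big)+\max_j\omega_j\Delta_j^2.$$

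*Here $C$ depends only on $s$.*

The rule $\mathrm{sign}(\hat a)$ need not be linear. Chen et al. (2020) showed how to convert a nonlinear classifier into a linear one at a polynomial cost in sample size. In our setting one convex surrogate minimization does so without loss of rate.

Put $\hat m=m(\hat a)$ and fix $h>0$. On a second, independent sample of size $n$, let $\hat\beta$ minimize the weighted hinge risk

$$L_n(b)=\frac1n\sum_{i=1}^n\frac{\{Y_i\hat m(X_i)\}_+}{h+|\hat m(X_i)|}\,\big\{|\hat m(X_i)|-Y_ib^TX_i\big\}_+. \tag{7}$$

This is a linear program. Let $\hat T(x)=\mathrm{sign}(\hat\beta^Tx)$. Splitting a single sample into the two halves changes only constants.

**Lemma 2.** *Suppose that $\beta_*^TX=\sigma_*(X)u(X)$ for some vector $\beta_*$, where $1/\Lambda\le\sigma_*\le1$. Then*

$$E\,\mathcal E(\hat T)\le C\Big\{h+\sqrt{p/n}+\Lambda\,E\,\frac{\sigma_*(X)K(u(X),\hat a(X))}{h+|\hat m(X)|}\Big\}.$$

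## 3 Applications in Parametric Models

Let $\mathcal P(p,\Lambda,M)$ consist of all distributions satisfying (1) for which the entries of $X$, $\beta_0$ and $\gamma_0$ are at most $M$ in absolute value. No condition is placed on a density or covariance matrix of $X$, and $\eta$ need not stay away from 0 and 1.

Without a limit on computation, $\Lambda$ plays no role. Minimizing the empirical 0-1 risk over linear rules gives expected excess risk $O(\sqrt{p/n})$ (Devroye, Györfi and Lugosi, 1996, Chapter 12). The subgraphs of the functions $g(\beta^Tx/\gamma^Tx)1\{\gamma^Tx>0\}$ are intersections of two halfspaces in the variables $(x,g^{-1}(t)x)$. They have VC dimension $O(p)$, so least squares estimates $\eta$ with squared error $O(p\log n/n)$ (Györfi et al., 2002, Theorems 9.4 and 11.4).

**Theorem 2.** *There are an estimator $\hat\eta$ and a linear rule $\hat T$, computable in time polynomial in $n$, $p$ and $\log M$, such that throughout $\mathcal P(p,\Lambda,M)$,*

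$$E\{\hat\eta(X)-\eta(X)\}^2\le C\frac{\Lambda p\ell}{n},\qquad E\,\mathcal E(\hat T)\le C\sqrt{\frac{\Lambda p\ell}{n}}.$$

*The constant is absolute. The first bound also holds in Kullback–Leibler divergence, and $\hat\eta$ does not use $\Lambda$.*

To see this, take one cell with weight 1, $s=2$ and $g(-H)=1/n$. By (4), condition (6) holds with $\theta_1=(\beta_0,-\gamma_0)$, $\sigma_1=\gamma_0^Tx$ and $\Delta_1=0$. Lemma 1 gives

$$E[\gamma_0^TX\,K(u(X),\hat a(X))]\le Cp\ell/n.$$

The first bound follows from (1) and (3). The second follows from Lemma 2 with $\beta_*=\beta_0$ and $h=(\Lambda p\ell/n)^{1/2}$.

We next show that no efficient method avoids the factor $\Lambda$. A procedure is called polynomial-time if fitting it and evaluating it at a new point both take randomized polynomial time. We count operations on real numbers and ignore rounding. The following assumption is standard in lattice cryptography.

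**Assumption L.** No polynomial-time quantum algorithm solves the worst-case shortest vector problem GapSVP within a polynomial approximation factor.

**Theorem 3.** *Suppose that Assumption L holds. Fix $\alpha,\lambda,\epsilon>0$ with $\alpha+\lambda\le1$, and let $p=\lceil n^\alpha\rceil$ and $\Lambda=n^\lambda$. No polynomial-time rule $\hat T$, linear or not, satisfies*

$$\sup_{\mathcal P(p,\Lambda,n)}E\,\mathcal E(\hat T)\le n^{-\epsilon}\sqrt{\Lambda p/n} \tag{8}$$

*for all large $n$. Likewise, no polynomial-time estimator of $\eta$ has maximum mean squared error at most $n^{-\epsilon}\Lambda p/n$ for all large $n$.*

In the hard designs, the informative subjects have the smallest scale and lie close to a hidden hyperplane. We hide it using the continuous learning with errors problem of Bruna et al. (2021). Diakonikolas et al. (2022) and Tiegel (2023) combined such problems with polynomial features to prove hardness under less structured noise. Here the labels must follow an exact parametric model, and the bound must be sharp. We achieve both by a random dilation, which erases the label information away from the hyperplane and preserves it nearby.

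**Example 1** (Multiplicative scale). Harvey's (1976) form of heteroskedasticity gives $\eta(X)=g(\beta_0^TX/\exp(\gamma_0^TX))$. Suppose that all entries are bounded by $n$, but the scale ratio is otherwise unrestricted. The proof of Theorem 3 shows that, under Assumption L, no polynomial-time rule has uniform excess risk $n^{-\epsilon}$ when $p=\lceil n^\alpha\rceil$. This holds for every $\epsilon>0$ and $0<\alpha<1$.

**Conclusion 1.** In model (1), requiring polynomial time reduces the effective sample size from $n$ to $n/\Lambda$, and convex surrogates lose essentially nothing more. The loss persists when $n$ is any fixed power larger than $\Lambda p$. In particular, refining a consistent initial estimator cannot remove it uniformly over designs.

## 4 Applications in Semiparametric Models

Now let $Y=\mathrm{sign}(Y^*)$, where $Y^*$ has a positive conditional density and conditional quantiles $X^T\beta(\tau)$ for $\tau_0\le\tau\le1-\tau_0$. The function $\beta(\cdot)$ is unknown, so $\eta$ may depend on all $p$ directions of $X$. Assume that $\eta(X)\in[\tau_0,1-\tau_0]$ and that the density at these quantiles lies between two positive constants.

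The link $g$ now serves only as a scale for quantile levels. Put $H=g^{-1}(1-\tau_0)$, and let $b(a)$ be a suitable constant multiple of $\beta(g(-a))$. The quantile of $Y^*$ at level $1-\eta(x)$ is zero, and the derivative of a quantile function is the reciprocal of the density. Hence, for some $\Lambda$ and almost every $x$,

$$|u(x)|\le H,\qquad x^Tb(u(x))=0,\qquad \frac1\Lambda\le-\frac{x^Tb(a)-x^Tb(a')}{a-a'}\le1 \tag{9}$$

for all distinct $a,a'\in[-H,H]$.

We use only (9) and the bounds $\|X\|_\infty\le M$ and $\|b(a)\|_\infty\le M$. These conditions cover model (1) with a bounded index and an unknown link whose derivative is positive and continuous.

**Theorem 4.** *Under these conditions, there are procedures with time polynomial in $n$, $p$ and $\log M$ for which the following hold.*

*(i) A linear rule satisfies $E\,\mathcal E(\hat T)\le C\Lambda^2(p\ell/n)^{1/2}$, where $C$ depends only on $H$.*

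*(ii) Let $s\ge1$ be an integer and $L\ge1$. Suppose that the derivative of order $s-1$ of $a\mapsto x^Tb(a)$ is $L$-Lipschitz for almost every $x$, which is automatic if $s=1$. Then*

$$E\{\hat\eta(X)-\eta(X)\}^2\le C\Lambda^3(p\ell/n)^{2s/(2s+1)},$$

*where $C$ depends only on $H$, $s$ and $L$.*

*(iii) Fix $\Lambda>1$, $H\ge1$, $s$ and $L$, and let $M\ge H+1$ and $2\le p\le n$. Over all procedures, the minimax risks in (i) and (ii) are at least $c(p/n)^{1/2}$ and $c(p/n)^{2s/(2s+1)}$.*

The cells of Section 2.2 play the role of the kernel window in Xiong, Shao and Wang (2019). Their window sits at probability $1/2$ and moves with the parameter being fitted, which destroys convexity. We use a window at every probability level and assign each observation to one by the preceding fit. Every surrogate is then convex.

**Conclusion 2.** For a bounded density ratio, binary quantile regression attains the worst-case rate of maximum score in polynomial time, up to a logarithm. No further smoothness is needed for classification.

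The distributions used to prove Theorem 3 satisfy (9), so some power of $\Lambda$ is unavoidable in Theorem 4 under Assumption L. We have not determined the best power in this model, and we have not optimized the running time.

## Supplementary Material

### Proof of Lemma 1

*Computation.* Traverse the cells from left to right. Inside a cell, increase $a$. At the common endpoint of $I_j$ and $I_{j+1}$, move probability continuously from $j$ to $j+1$. This path has length at most $2H+J$. Since $H\le n$, the function $\bar D$ is Lipschitz along it with constant $(npM)^C$.

Suppose that $\bar D$ can be evaluated to within $n^{-2}/4$. If the computed value is nonpositive at the left end, or nonnegative at the right end, that end satisfies (5). Otherwise bisection finds a point with $|\bar D|\le n^{-2}$ in $O(\log(npMJ))$ evaluations.

Each evaluation integrates a $[0,1]$-valued function against explicit log-concave densities on a cube, whose logarithms are $(npM)^C$-Lipschitz. Such densities can be sampled to inverse polynomial total variation error in time polynomial in $n,p$ and $\log M$ (Lovász and Vempala, 2006, 2007). By Hoeffding's inequality, we obtain (5) in polynomial time with failure probability at most $n^{-2}$ at each $x$. On failure we still return a point of the path.

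*An upper bound on likelihood ratios.* With $\pi_0$ uniform on the cube, let

$$Z_{t,j}=\int\prod_{i\le t,\ j_i=j}\frac{g(Y_i\{a_i+f_\theta(X_i,a_i)\})}{g(Y_ia_i)}\,\pi_0(d\theta).$$

Only $Z_{t,j_t}$ changes at step $t$. Put $q=g(a_t)$ and $\bar q=q+D_{t,j_t}(X_t,a_t)/\omega_{j_t}$. The ratio $Z_{t,j_t}/Z_{t-1,j_t}$ equals $\bar q/q$ if $Y_t=1$, and $(1-\bar q)/(1-q)$ otherwise.

Use $\log z\le z-1$ and average over $Y_t$ and $j_t$. The conditional mean increment of $\sum_j\omega_j\log Z_{t,j}$ is at most

$$\bar D\,\frac{\eta(X_t)-q}{q(1-q)}.$$

In the first case of (5), this is at most $2/n$ because $q(1-q)\ge1/(2n)$. In the second case, $0<\bar D\le1-q$, $q\ge1/2$ and $\eta(X_t)-q\le1/n$, so the same bound holds. The third case is symmetric. The increment never exceeds $\log n$, so failures contribute at most $1/n$ per step. Therefore

$$E\sum_j\omega_j\log Z_{n,j}\le3. \tag{10}$$

*A lower bound.* Since $|\varphi'(z)|\le1+|z|$, the logarithm of the integrand in $Z_{n,j}$ is $(npM)^C$-Lipschitz in $\theta$. Restricting the integral to a cube of side $(npM)^{-C}$ around $\theta_j$ gives

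$$\log Z_{n,j}\ge\sum_{t:\,j_t=j}\big[\varphi(Y_ta_t)-\varphi(Y_t\{a_t+f_{\theta_j}(X_t,a_t)\})\big]-Cp\ell. \tag{11}$$

By (6), $a+f_{\theta_j}=(1-\sigma_j)a+\sigma_j(u+e_j)$. By convexity and (3), the conditional mean of a summand is

$$K(u,a)-K(u,a+f_{\theta_j})\ge\sigma_jK(u,a)-\sigma_jK(u,u+e_j)\ge\sigma_jK(u,a)-\Delta_j^2/2.$$

Multiply (11) by $\omega_j$, sum over $j$, take expectations and apply (10). Since $X_t$ is independent of the rule used at step $t$, division by $n$ gives the result. ∎

### Proof of Lemma 2

Condition on $\hat a$. Write $\mu=m(u)$, $w=1/(h+|\hat m|)$ and $A=\Lambda E[w\sigma_*(\hat m-\mu)^2]$. By (3), it suffices to bound the expected excess risk by $C(h+A+\sqrt{p/n})$.

Take $b_*=2\Lambda\beta_*$, and consider the conditional mean of a summand of $L_n(b_*)$ given $X=x$.

- If $\hat m\mu\ge0$, then $|b_*^Tx|\ge2|\mu|$ by (2). The mean is at most $w(\hat m^2-2\hat m\mu)_+\le w(\hat m-\mu)^2$.
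- If $\hat m\mu<0$, the summand is nonzero with probability $g(-|u|)$. By (2), its mean is $w(\hat m^2+2\Lambda\sigma_*|\hat m u|)g(-|u|)\le C\Lambda w\sigma_*(\hat m-\mu)^2$.

Hence $EL_n(\hat\beta)\le EL_n(b_*)\le CA$.

Let $G_b(x,y)=|\hat m(x)|\,1\{y\hat m(x)>0,\ yb^Tx\le0\}$. Since $w\hat m^2\ge|\hat m|-h$, the sample mean of $G_b$ is at most $h+L_n(b)$. Each $G_b$ is a fixed bounded function times the indicator of a halfspace in $yx$. The expected maximum deviation between sample and population means is therefore at most $C\sqrt{p/n}$. For a new observation,

$$EG_{\hat\beta}(X,Y)\le h+CA+C\sqrt{p/n}. \tag{12}$$

Call $x$ good if $\hat m\mu>0$ and $|\mu|\le2|\hat m|$. At a good point, $P(Y\hat m>0|X=x)\ge1/2$, so

$$|\mu|\,1\{\hat T\ne T^*\}\le4E[G_{\hat\beta}(x,Y)|X=x,\hat\beta].$$

At any other point, $|\hat m-\mu|\ge\max(|\hat m|,|\mu|/2)$, so

$$w(\hat m-\mu)^2\ge\frac{(\hat m-\mu)^2}{h+|\hat m-\mu|}\ge\frac{|\mu|}{2}-h.$$

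Because $\Lambda\sigma_*\ge1$, these points contribute at most $2h+2A$ to the excess risk. Combining this with (12) completes the proof. ∎

### Proof of Theorem 3

We use the following result of Bruna et al. (2021), rescaled to standard normal variables. Their parameters are $\gamma=\sqrt{2\pi d}$ and $\beta=\sqrt{2\pi}\,d^{-\kappa}$.

*Fix $\kappa\ge1$, and consider independent copies of $(W,\vartheta)$, where $W\sim N(0,I_d)$. Under the null hypothesis, $\vartheta$ is uniform on $[0,1)$ and independent of $W$. Under the alternative,*

$$\vartheta=\sqrt d\,v^TW+\xi\pmod 1,$$

*where $\xi\sim N(0,d^{-2\kappa})$ is independent noise and $v$ is a uniform unit vector shared by all copies. Under Assumption L, no polynomial-time test has both error probabilities tending to zero as $d\to\infty$.*

Suppose that (8) holds. We construct such a test. Fix an integer $\kappa\ge8/\min(\alpha,\lambda,\epsilon)$. For large $d$, put

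$$n=d^\kappa,\qquad N=\lfloor p/d^2\rfloor,\qquad \delta=d^2/\sqrt\Lambda,\qquad \zeta^2=N\Lambda/(nd^6).$$

Then $1/n\le\delta^2\le d^{-4}$ and $\zeta\le1$, and the right side of (8) is at most $\zeta/d^2$.

*Step 1: transforming one observation.* Let $\chi(t)=\cos^2(\pi t/2)1\{|t|\le1\}$. This is a probability density, its integer translates sum to 1, and $\sqrt\chi$ is $\pi/2$-Lipschitz.

Set $\Theta=\vartheta$ with probability $\chi(\vartheta)$, and $\Theta=\vartheta-1$ otherwise. Independently draw a uniform sign $S$ and a number $\rho\in[1,3]$ with density $\chi(\rho-2)$. Output

$$Z=(\rho W,\ \rho\Theta+\delta S)\in\mathbb R^{d+1}.$$

Under the alternative, $\Theta=\sqrt d\,v^TW+\xi+\nu$ for an integer $\nu$. Given $(W,\xi)$, the value $\nu$ has probability $\chi(\sqrt d\,v^TW+\xi+\nu)$. In particular $P(\nu=0)\ge c/\sqrt d$. Define the linear function

$$U=Z_{d+1}-\sqrt d\,v^TZ_{1:d}=\rho(\nu+\xi)+\delta S.$$

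*Step 2: the sign is hidden unless $\nu=0$.* Fix $v$ and let $\bar S=E(S|Z,\nu,\xi)$. We claim that

$$E[\bar S^2\,1\{\nu\ne0\}]\le Cd\delta^2. \tag{13}$$

The event $|\xi|>1/2$ has probability at most $4\delta^4$, so fix $|\xi|\le1/2$. The joint density of $(\nu,y,\rho)$, where $y=\rho W$, is

$$F_\nu(y,\rho)=\rho^{-d}\phi_d(y/\rho)\,\chi(\rho-2)\,\chi(\sqrt d\,v^Ty/\rho+\xi+\nu),$$

with $\phi_d$ the standard normal density.

Given $\nu\ne0$, observing $Z$ is equivalent to observing $(y,\rho+\delta S/(\nu+\xi))$. The densities $F^\pm$ under the two signs are translates of $F_\nu$ in $\rho$, at most $4\delta$ apart. The contribution of $\nu$ to (13) is

$$\int\frac{(F^+-F^-)^2}{2(F^++F^-)}\le\int(\sqrt{F^+}-\sqrt{F^-})^2\le16\delta^2\int(\partial_\rho\sqrt{F_\nu})^2.$$

Differentiate the three factors of $\sqrt{F_\nu}$ in turn, square, integrate and sum over $\nu$. The three terms are at most

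$$E(\|W\|^2-d)^2/4=d/2,\qquad 2(\pi/2)^2,\qquad 2(\pi/2)^2d\,E(v^TW)^2.$$

For the last term, at most two values of $\nu$ contribute at each point. Their total is $O(d)$, which proves (13).

Under the null hypothesis, $\Theta$ has density $\chi$ given $(W,\rho)$. The same translation bound gives

$$E\{E(S|Z)^2\}\le C\delta^2. \tag{14}$$

*Step 3: distributions in the model.* Let

$$\psi(t)=\frac{2\zeta t/\delta}{1+t^2/\delta^2}.$$

This function is odd and $3\zeta/\delta$-Lipschitz, and it satisfies

$$\psi(\delta)=\zeta,\qquad |\psi(t)|\le2\zeta\min(1,\delta/|t|),\qquad \psi\ge\zeta/3\ \text{ on }[\delta/2,3\delta/2]. \tag{15}$$

Reserve $N$ disjoint blocks of $d^2$ coordinates in $\mathbb R^p$. Given unit vectors $\mathbf v=(v_1,\dots,v_N)$, define $P_{\mathbf v}$ as follows.

1. Choose a block $k$ uniformly.
2. Generate $Z$ and $U$ under the alternative with $v=v_k$, conditionally on $\|W\|\le d$.
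3. Place all monomials in $Z$ of degree at most two in block $k$ of $X$, and put zeros elsewhere.
4. Draw $Y=1$ with probability $g(\psi(U))$.

There are vectors $\beta_0,\gamma_0$ such that, in every block,

$$\beta_0^TX=\frac{2\zeta U}{\delta\Lambda},\qquad \gamma_0^TX=\frac{1+U^2/\delta^2}{\Lambda}.$$

Their ratio is $\psi(U)$. Since $|U|\le7d^{3/2}$, we have $1/\Lambda\le\gamma_0^TX\le1/\Lambda+49/d\le1$. The entries of $\beta_0$ and $\gamma_0$ are at most 1 in absolute value, and those of $X$ are at most $9d^2$. Thus $P_{\mathbf v}\in\mathcal P(p,\Lambda,n)$.

*Step 4: simulating one block without its vector.* In Step 1, also output a label equal to 1 with probability $g(\zeta S)$. This does not use $v$. Given $(Z,\nu,\xi)$, this label has mean $m(\zeta)\bar S$, while the model label has mean $m(\psi(U))$. We claim that

$$E\{m(\zeta)\bar S-m(\psi(U))\}^2\le Cd\zeta^2\delta^2. \tag{16}$$

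- On $\{\nu=0\}$ we have $|U-\delta S|\le3|\xi|$ and $\psi(\delta S)=\zeta S$. The difference in (16) is at most $9\zeta|\xi|/\delta$, and $E\xi^2\le\delta^4$.
- On $\{\nu\ne0,\ |\xi|\le1/2\}$ we have $|U|\ge1/4$. Hence $|\psi(U)|\le8\zeta\delta$, and (13) bounds the other term.
- The remaining event has probability at most $4\delta^4$, and the difference there is at most $3\zeta$.

This proves (16). Both label means are bounded away from $\pm1$, so (16) also bounds the Kullback–Leibler divergence between the two joint laws, up to a constant.

Now replace the observations from one block by these simulated ones in a sample of size $n$. Apart from the conditioning on $\|W\|\le d$, the divergence is at most

$$(n/N)\,Cd\zeta^2\delta^2=C/d.$$

Also $nP(\|W\|>d)\to0$. The resulting sample is therefore within total variation $o(1)$ of $P_{\mathbf v}^n$, uniformly in $\mathbf v$.

*Step 5: the test.* Choose a block $k$ uniformly, and draw independent uniform vectors for the other blocks. Generate $n$ observations, using the exact model for the other blocks and the transformed input for block $k$. Fit $\hat T$. With $d^3$ further inputs, placed in block $k$, compute the average of $S\hat T(X)$. Reject the null hypothesis if it exceeds $1/d$.

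Under the null hypothesis, (14) shows that $|E\{ST(X)\}|\le Cd^{-2}$ for every fixed rule $T$. By Chebyshev's inequality, the rejection probability tends to zero.

Under the alternative, Step 4 lets us assume that the sample comes from $P_{\mathbf v}$. The pair $(\mathbf v,\hat T)$ is then independent of $k$. Let $\mathcal E_k$ be the excess risk conditional on block $k$. By (8), $E\mathcal E_k\le\zeta/d^2$, so $\mathcal E_k\le\zeta/d$ with probability tending to one. Condition on such an outcome.

If $\nu=0$, $|\xi|\le\delta/6$ and $\|W\|\le d$, then (2) and (15) give $T^*=S$ and $|2\eta-1|\ge c\zeta$. Consequently

$$P(\nu=0,\ \hat T\ne S)\le C\mathcal E_k/\zeta+36\delta^2+P(\|W\|>d)\le C/d.$$

Together with (13), this gives

$$E\{S\hat T(X)\}\ge c/\sqrt d-C/d-C\sqrt d\,\delta>2/d$$

for large $d$. The rejection probability tends to one, contradicting Assumption L.

For an estimator $\hat\eta$, the plug-in rule has excess risk at most $2\{E_X(\hat\eta-\eta)^2\}^{1/2}$. The second assertion therefore follows from the first with $\epsilon/3$ in place of $\epsilon$.

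For Example 1, take $\lambda=1-\alpha$ in the definitions of $\delta$ and $\zeta$. In Step 3 use $\beta_0^TX=\zeta U/\delta$ and $\gamma_0^TX=U^2/\delta^2-1$, whose coefficients are at most $n$. Then $\psi(t)=\zeta(t/\delta)\exp(1-t^2/\delta^2)$. This function is odd and $3\zeta/\delta$-Lipschitz and satisfies (15), which is all that Steps 4 and 5 use. ∎

### Proof of Theorem 4

In (i) and (ii) we may assume that $p\ell\le n$ and $g(-H)\ge1/n$, since the bounds are otherwise trivial. By (9),

$$x^Tb(a)=\sigma(x,a)\{u(x)-a\},\qquad 1/\Lambda\le\sigma(x,a)\le1. \tag{17}$$

*(i)* Let $h=(p\ell/n)^{1/2}$ and $s=1$. Use the nondegenerate cells

$$\pm[h(j-1)^2,\,hj^2]\cap[-H,H],\qquad j\ge1,$$

with weights $j^{-2}$. These weights sum to less than 4.

In each cell fix a point $a^j$ and take $\theta_j=b(a^j)$. By (17), condition (6) holds with $\sigma_j=\sigma(x,a^j)$, $e_j=a-a^j$ and $\Delta_j=2hj$. Lemma 1 gives $E[\omega_{\hat j}K(u,\hat a)]\le C\Lambda h^2$.

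By (2), $h+|m(a)|\ge chj^2$ on the cells with index $j$. Hence

$$E\frac{K(u,\hat a)}{h+|\hat m|}\le C\Lambda h.$$

Lemma 2 with $\beta_*=b(0)$ completes the proof of (i).

*(ii)* Use $J$ equal cells with weight 1. In each cell, interpolate $b$ at $s$ equally spaced points by a polynomial of degree less than $s$, and let $\theta_j$ be its coefficients. These are at most $CMJ^{s-1}$. Enlarging $M$ to this value multiplies $\ell$ by at most a constant when $J\le n$.

The interpolation error satisfies $|f_{\theta_j}(x,a)-x^Tb(a)|\le CJ^{-s}$. By (17), condition (6) holds with $\sigma_j=\sigma$ and $\Delta_j=C\Lambda J^{-s}$. Lemma 1 gives

$$EK(u,\hat a)\le C\Lambda\,(pJ\ell/n+\Lambda^2J^{-2s}).$$

Take $J=\lceil\{n/(p\ell)\}^{1/(2s+1)}\rceil$ and apply (3).

*(iii)* We apply Assouad's lemma (Tsybakov, 2009, Theorem 2.12) twice.

For classification, let $X$ be uniform on the $p$ coordinate vectors. Let $b(a)=\beta-a(1,\dots,1)^T$, where $\beta_k=\pm c\sqrt{p/n}$. By (3), changing one sign changes the sample law by a divergence of at most $2c^2$. Each wrong sign costs a constant times $p^{-1}\sqrt{p/n}$ in excess risk. This gives the first bound.

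For probability estimation, let $X$ consist of the indicator vector of a uniform group $k\in\{1,\dots,p-1\}$ and an independent uniform $z\in[0,1]$. Fix a smooth nonzero function $B$ supported in $[0,1]$. For $t_{kl}\in\{0,1\}$, set

$$x^Tb(a)=\Lambda^{-1/2}\Big\{z-a+cJ^{-s}\sum_{l=0}^{J-1}t_{kl}B(Ja-l)\Big\},$$

and define $u(x)$ as its root. For small $c$, condition (9) and the smoothness condition hold.

Changing $t_{kl}$ affects $u$ only in group $k$ and for $z\in[l/J,(l+1)/J]$. The squared $L_2$ change in $u$, and hence in $\eta$, is of exact order $J^{-2s-1}/p$. With $J=\lceil(n/p)^{1/(2s+1)}\rceil$, neighboring sample laws have bounded divergence by (3). There are $(p-1)J$ coordinates, so the minimax squared error is at least a constant times $J^{-2s}$. ∎
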